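# The Precision-to-Width Trade-off in Two-Layer Softmax Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Size lower bounds for multi-layer Transformers count bits, so they say nothing once a single activation can store the prompt. For softmax attention in exact real arithmetic such bounds are known for one layer, and the multi-layer case has been posed as an open problem. We prove a nearly tight bound for two causal layers, provided the weights and the inverse output margin are not double-exponentially large. Suppose both are at most $2^p$, and no intermediate value is rounded. On a two-hop retrieval task over $n$ binary tokens, any constant advantage over guessing then requires width $\tilde\Omega(n^{1/3}/\log p)$ with standard feed-forward blocks. Width $O(n^{1/3})$ suffices, and with a third layer constant width suffices. Precision therefore enters logarithmically, where earlier multi-layer bounds depend on it linearly. The bound remains polynomial when many linear-attention layers are added.

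## 1 Introduction

Much of what is proved about the limits of Transformers rests on one observation: attention passes few numbers between parts of the prompt, and few numbers hold few bits. This gives lower bounds for one layer (Sanford et al., 2023; Peng et al., 2024). It also underlies the multi-layer bound of Chen et al. (2024), by which an $L$-layer decoder cannot compose $L$ functions when its width times its number of bits per entry is at most $n^{2^{-4L}}$.

The second half of the observation is an assumption about arithmetic, and conclusions can depend on it. One layer needs polynomial width to recognize palindromes with $n^{o(1)}$-bit numbers, but constant width with $O(n)$-bit numbers (Kozachinskiy, 2024). A bit-counting bound therefore leaves open whether a task is hard for the architecture or only for the number format.

Less is known in exact arithmetic. Kozachinskiy (2024) and Kozachinskiy et al. (2025) treat one softmax layer through VC dimension. Kozachinskiy et al. (2026) treat multi-layer recurrent, state-space and masked linear-attention models. They state that lower bounds for multi-layer infinite-precision Transformers are open, even with masking.

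Both existing methods stop at the second softmax layer. The VC argument needs the prefix to reach the output through one short vector, but a second layer can send the prefix a different query for every suffix. The argument of Chen et al. needs different inputs that produce identical messages, but a real-valued message can be injective.

We address the two-layer case and obtain, to our knowledge, the first size lower bound for it that survives when one number can hold the whole prompt. The result is short of the full problem in two respects. It does not cover three softmax layers, and it assumes a bound on weights and margin, although that bound may be double-exponential in a power of $n$.

### 1.1 An overview of our approach and findings

Our starting point is the analysis of depth and width by Levine et al. (2020). They measure self-attention by its separation rank and observe that this rank *saturates*. Composition raises the degree of a network very quickly. Once the degree passes the dimension of the representation, however, the number of available monomials grows slowly.

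We apply this observation to precision. An exact network can be replaced by a rational function whose degree is polynomial in $p$ per operation, so precision acts as additional degree. Saturation then has two consequences.

- A polynomial map of a short real message takes few distinguishable directions, whatever its coefficients. This replaces identical messages by nearly parallel feature vectors.
- Far into the saturated regime, multiplying by the network's own polynomials hardly enlarges the feature space. After a suitable change of basis, nearly parallel feature vectors therefore leave the network few possible answers.

Together these restore the indistinguishability argument that exact arithmetic had disabled. **In two layers, width can be exchanged for feed-forward depth at a linear rate, but for precision at no better than an exponential rate.**

The task and the plan of combining indistinguishable inputs follow Chen et al. (2024). The rational approximation is due to Newman (1964) and was applied to ReLU networks by Telgarsky (2017). The change of basis is that of Tyler (1987) and Forster (2002). Our main new step, Lemma 2, combines it with saturation. This lemma plays the role of polynomial partitioning (Guth and Katz, 2015), without a loss exponential in the dimension of the partitioned space.

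## 2 The self-attention mechanism in exact arithmetic

### 2.1 The decoder architecture

A prompt is a string of $n$ bits. Each pair of a position and a bit has an arbitrary embedding in $\mathbb R^d$, and $d$ is called the width. The network has $L$ layers, each with $H$ heads of dimension $d_a=d/H$.

A head forms queries, keys and values $\mathbf q_i,\mathbf k_i,\mathbf v_i\in\mathbb R^{d_a}$ as linear functions of the state at position $i$. In a *softmax layer* and a *linear layer*, respectively, it returns

$$
\frac{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le i}e^{\langle \mathbf q_i,\mathbf k_j\rangle}}
\qquad\text{and}\qquad
\sum_{j\le i}\langle \mathbf q_i,\mathbf k_j\rangle\,\mathbf v_j .
$$

A position-wise feed-forward block then maps the old state and the head outputs to the new state. The block is a composition of at most $\ell$ maps between spaces of dimension at most $w$. Each map is affine, a coordinate-wise ReLU, or a normalization $z\mapsto z/\sqrt{\gamma+\|z\|^2}$.

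The output is the first coordinate of the final state at position $n$. All operations are exact.

### 2.2 The analyzed class and task

The analyzed class consists of networks with **at most one softmax layer besides the first layer**. It contains all two-layer softmax decoders as defined above, as well as hybrids of any depth. The *bottleneck size* $B$ is the sum of $3d$ for each softmax layer and $d\,d_a$ for each linear layer. For two softmax layers, $B=6d$.

Let $k=2^r$ with $r\ge1$, and write $[k]=\{0,\dots,k-1\}$. A prompt for *two-hop retrieval* has three blocks, in this order:

1. a table $y\in\{\pm1\}^{[k]^3}$, listed lexicographically;
2. pointers $x=(x_0,\dots,x_{k-1})\in\mathcal X:=[k]^k$, in binary;
3. a query $u=(a,b)\in[k]^2$, in binary.

Thus $n=k^3+kr+2r$, and every binary string of this length is a prompt. The correct answer is

$$
f_u(x,y)=y(a,x_a,b).
$$

A network has *precision* $p\ge1$ if its weights and embedding entries have magnitude at most $2^p$, and every $\gamma$ lies in $[2^{-p},2^p]$. It has *advantage* $\varepsilon$ if its output times the correct answer is at least $2^{-p}$ on at least a fraction $\frac12+\varepsilon$ of all prompts.

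### 2.3 Restrictions

*The feed-forward blocks.* Bit-counting arguments allow arbitrary feed-forward maps. In exact arithmetic this is impossible, since one head can encode the prompt in one number (Kozachinskiy, 2024). Our bound depends on $w$ only logarithmically, and Theorem 2 shows that its dependence on $\ell$ is necessary.

*The precision.* The parameter $p$ limits only the range of the weights and the output margin. Weights need not be rational, and activations have infinitely many digits. Rounding is not available as a computational operation. We do not know whether the dependence on $p$ can be removed entirely.

## 3 A measure of capacity for real-valued messages

The *separation rank* of a function $F(\theta,\xi)$ is the least $R$ for which $F=\sum_{i=1}^R g_i(\theta)g_i'(\xi)$. It bounds the rank of every matrix of values $(F(\theta_i,\xi_j))_{i,j}$.

Suppose $F$ is a polynomial of degree at most $D$ in $\theta\in\mathbb R^\kappa$, with arbitrary dependence on $\xi$. Expanding in monomials bounds its separation rank by

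$$
M(\kappa,D):=\binom{\kappa+D}{\kappa}\le (D+1)^\kappa. \tag{1}
$$

This count is all that we take from Levine et al. (2020). We use its saturation in the following form: if $m\ge\kappa D$, then

$$
\frac{M(\kappa,m+D)}{M(\kappa,m)}=\prod_{j=1}^{\kappa}\Big(1+\frac{D}{m+j}\Big)\le e. \tag{2}
$$

For nonzero vectors $v,v'$, let $\operatorname{dist}(v,v')$ be the sine of the angle between their lines. For unit vectors, the nonzero eigenvalues of $vv^\top-v'v'^\top$ are $\pm\operatorname{dist}(v,v')$. Hence $\operatorname{dist}$ obeys the triangle inequality, and for unit vectors and every orthogonal projection $\Pi$,

$$
\big|\,\|\Pi v\|^2-\|\Pi v'\|^2\big|\le \operatorname{dist}(v,v'). \tag{3}
$$

Low separation rank limits the number of directions that a message can take.

**Proposition 1.** *Let $\Phi:\mathbb R^\kappa\to\mathbb R^J\setminus\{0\}$ be a polynomial map of degree at most $D$, with $\kappa,D\ge1$. Then $\mathbb R^\kappa$ can be partitioned into at most $(410\kappa D)^{2\kappa}$ Borel sets, such that $\operatorname{dist}(\Phi(\theta),\Phi(\theta'))\le 1/5$ whenever $\theta,\theta'$ lie in the same set.*

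The bound depends neither on $J$ nor on the coefficients of $\Phi$. It therefore survives every change of basis, however ill-conditioned. The proof, in Appendix C, takes Hadamard powers of a Gram matrix, a device used by Alon (2009) and by Levine et al. (2020).

## 4 The effect of precision in self-attention networks

Section 4.1 shows that precision does little for two softmax layers. Section 4.2 shows that the bound is nearly attained and that one more layer removes the difficulty. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 4.1 Precision inefficiency in self-attention

**Theorem 1.** *Every network of the analyzed class with precision $p$ and advantage $\varepsilon>0$ on two-hop retrieval satisfies*

$$
B\,L^2\,\ell\ \ge\ \frac{c\,\varepsilon^3\,k}{\log^2k\cdot\log(kwp)} .
$$

*Proof sketch.* Run the network on all $k^2$ queries at once, and ignore logarithmic factors. The query block addresses the table through about $B$ numbers that describe the earlier blocks. The table replies with about $k^2B$ numbers. About $kB$ further numbers reach the output through the pointer block.

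We lift the reply to its monomials of high degree and put the lifted vectors in isotropic position. By (2), the approximate direction of a lifted reply confines the network's answers to a short list. By Proposition 1, many pointer blocks give nearly the same direction.

One direction and a few list entries therefore describe the answers for many pointer blocks together. These answers concern mostly different table entries. If $B$ is small, the description is too short to predict so many independent bits. Appendix A gives the full proof. ∎

**Corollary 1.** *A two-layer softmax decoder with precision $p$ and advantage $\varepsilon$ satisfies*

$$
d\,\ell\ \ge\ \frac{c\,\varepsilon^3\,n^{1/3}}{\log^2 n\cdot\log(nwp)} .
$$

*In particular, fix $\varepsilon,\delta>0$ and let $w$ be polynomial in $n$. If $d\ell\le n^{1/3-\delta}$, then $p\ge\exp(\Omega(n^{\delta}/\log^2n))$.*

This follows by setting $L=2$ and $B=6d$. The weights or the inverse margin of such a network must be double-exponentially large.

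### 4.2 Depth efficiency in self-attention

**Theorem 2.** *Each of the following networks answers every prompt correctly with margin $1/2$:*

1. *a three-layer softmax decoder with $d,\ell,w=O(1)$ and $p=O(\log k)$;*
2. *for each integer $1\le t\le k$, a two-layer softmax decoder with $d=O(k/t)$, $\ell=O(t)$, $w=O(k^2)$ and $p=O(t\log k)$.*

*Proof sketch.* Three layers read the query, fetch $x_a$, and fetch the table entry. With two layers, the first collects all pointers, packed $t$ to a coordinate. The feed-forward block unpacks them and selects $x_a$, and the second layer fetches the entry. Appendix B gives the details. ∎

The two theorems together determine the required width.

**Corollary 2.** *Fix $0<\varepsilon\le1/2$. Let $p$ and $w$ lie between $Ck^2$ and $2^{\operatorname{polylog}k}$, and let $C\le\ell\le k$. The least width of a two-layer softmax decoder with advantage $\varepsilon$ is $\tilde\Theta(n^{1/3}/\ell)$. For three layers it is $O(1)$.*

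## 5 Discussion

The separation between two and three layers of causal attention persists when numbers are long enough to store the prompt and arithmetic is exact. Long numbers are useful, as the second construction of Theorem 2 shows. Reading their digits requires degree, however, and the logarithm of the degree grows linearly with feed-forward depth but only logarithmically with precision. Linear-attention layers are subject to the same count, so a subpolynomial number of narrow ones cannot replace the third softmax layer.

Two questions remain. Removing $p$ altogether would require a substitute for (1) and (2) that applies to exponentials directly. Treating more softmax layers, on a longer retrieval chain, would require a substitute for Proposition 1 when the queries to the table jointly determine the pointer block. Our argument provides neither.

## A Lower bounds on the network size

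### A.1 The function realized by the analyzed network

Let $\sigma(x,y)\in\{\pm1\}^{[k]^2}$ be a vector of answers, one for each query. We say that $\sigma$ has a *$(\kappa,K,s,\Delta)$-relay* if there are

- arbitrary maps $\theta(x,y)\in\mathbb R^\kappa$ and $\mu(x,y)\in\mathbb R^s$,
- polynomial maps $A_y:\mathbb R^\kappa\to\mathbb R^K$ of degree at most $\Delta$, and
- polynomials $U_{x,u},V_{x,u}$ on $\mathbb R^K\times\mathbb R^s$ of degree at most $\Delta$,

such that for all $x,y,u$, at the point $(z,\mu)=(A_y(\theta(x,y)),\mu(x,y))$,

$$
V_{x,u}\ne0\qquad\text{and}\qquad\Big|\frac{U_{x,u}}{V_{x,u}}-\sigma_u(x,y)\Big|<\frac1{10k}. \tag{4}
$$

The *correlation* of $\sigma$ is $\rho=\mathbb E[\sigma_u(x,y)f_u(x,y)]$, for independent uniform $x,y,u$.

To construct a relay, we write the network as a *circuit*. Its gates are constants, sums, products of two values, and the unary functions $|t|$, $e^{-t}$, $1/t$ and $\sqrt t$. ReLU and the maximum of two numbers are expressible through $|t|$. An evaluation is *$P$-bounded* if all values have magnitude at most $2^P$, the gate $e^{-t}$ receives only $t\ge0$, and the gates $1/t$ and $\sqrt t$ receive only $t\ge2^{-P}$.

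**Lemma 1.** *A network as in Theorem 1 yields a map $\sigma$ with correlation at least $2\varepsilon$ and a relay satisfying*

$$
\kappa\le8rB,\qquad s\le3krB,\qquad K\le4k^2rB,\qquad
\log\Delta\le CL(\ell+r)\big(L+\log(kwp\ell)\big).
$$

*Proof.* **The answers.** The network has at most $2^n$ output values. Some $\tau\in(-2^{-p},2^{-p})$ is therefore at distance at least $\eta=2^{-p-n-1}$ from all of them. Let $\sigma_u(x,y)$ be the sign of the output minus $\tau$. This sign is correct whenever the network is correct with margin $2^{-p}$, so $\rho\ge2\varepsilon$. It is computed by a circuit, because for $|t|\ge\eta$,

$$
\operatorname{sign}t=\eta^{-1}\big(\mathrm{ReLU}(t+\eta)-\mathrm{ReLU}(t-\eta)\big)-1 .
$$

**Summaries.** In a linear head, the *summary* of a block is the matrix $\sum_j\mathbf k_j\mathbf v_j^\top$, summed over the block. In a softmax head, its summary for an attention query $\mathbf q$ consists of

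$$
\lambda=\max_j\langle\mathbf q,\mathbf k_j\rangle,\qquad
\sum_je^{\langle\mathbf q,\mathbf k_j\rangle-\lambda},\qquad
\sum_je^{\langle\mathbf q,\mathbf k_j\rangle-\lambda}\,\mathbf v_j .
$$

Over all heads of a layer, these take at most $d\,d_a$ and $3d$ numbers, respectively.

A head's output is determined by the summaries of earlier blocks and the states in its own block. Computing a summary, or merging summaries into an output, takes circuit depth $O(\log n)$. Maxima are computed by balanced trees. After subtracting the overall maximum, every exponent is nonpositive and the softmax denominator is at least $1$.

In layer 1, an attention query depends only on its position and bit. The query block can thus issue only $4r$ different attention queries per head in that layer.

**Three messages.** Let $l^*\ge2$ be the other softmax layer. If there is none, take $\theta$ and $\alpha$ below to be a single zero.

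- Let $\theta(x,y)$ hold the summaries of the table and of the pointer block in all layers before $l^*$. If layer 1 is a softmax layer, include them for all $4r$ attention queries just described. This takes at most $8rB$ numbers.
- Let $\alpha(x,y)$ hold the table's summaries in layer $l^*$, for each of the $k^2$ values of $u$ and each of the $2r$ positions of the query block. This takes at most $2k^2rB$ numbers.
- Let $\mu(x,y)$ hold all other summaries of the table that are used. These are the summaries in linear layers, those for the $kr$ pointer positions in softmax layers, and those for the $4r$ first-layer attention queries. This takes at most $(kr+4r)B\le3krB$ numbers.

Given $u$, the states of the query block entering layer $l^*$ are computed from $\theta$ alone. By causality, the table's keys and values depend only on $y$. Hence $\alpha=\mathcal A_y(\theta)$ for a circuit $\mathcal A_y$ that does not depend on $x$.

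Given $x$ and $u$, the entire run on the last two blocks is computed from $(\alpha,\mu)$. Hence $\sigma_u=\mathcal D_{x,u}(\alpha,\mu)$ for a circuit $\mathcal D_{x,u}$ that does not depend on $y$.

**Sizes.** The composite circuit $\mathcal D_{x,u}(\mathcal A_y(\theta),\mu)$ has depth at most $D=O(L(\ell+r))$ and fan-in $O(n+w)$.

Consider the logarithm of an upper bound, at least $2$, on the magnitudes in a run. An affine map adds $O(p+\log w)$ to it. Normalization and softmax averaging do not increase it. A linear head at most triples it and adds $O(\log(nw))$. Auxiliary values, such as logits and squared norms, change the final bound by a constant factor. On every prompt the evaluation is therefore $P$-bounded, for an integer $P\ge n$ with

$$
P=O\big(3^L\ell\,(p+n+\log w)\big).
$$

**Rational surrogates.** Replace the unary gates by the rational functions of Lemma 4, which have degree $O(P^2D^2)$ and do not depend on $x,y,u$. No pole is met, and the output changes by at most $2^{-P-1}<1/(10k)$.

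Represent each gate by a numerator and a denominator. A sum multiplies their maximal degree by at most its fan-in, a product by at most $2$, and a unary gate by at most its degree. All degrees are thus at most $\Delta=(C(n+w+P^2D^2))^D$, which gives the stated bound on $\log\Delta$.

Let $A_y$ list the numerators and denominators of the outputs of the surrogate of $\mathcal A_y$. Feed these pairs into the surrogate of $\mathcal D_{x,u}$, and let $U_{x,u}/V_{x,u}$ be its output. This is the required relay. ∎

### A.2 Proof of Theorem 1

Fix a map $\sigma$ with a $(\kappa,K,s,\Delta)$-relay, and put

$$
\Delta_1=k^2\Delta,\qquad m=K\Delta_1,\qquad J=M(K,m).
$$

Condition (4) is open and involves finitely many triples $x,y,u$. It therefore remains true when any vector $\nu$ from a sufficiently small ball around zero is added to $z$. Write

$$
z(x,y,\nu)=A_y(\theta(x,y))+\nu .
$$

Draw $x^0$, $y$ and $\nu$ independently and uniformly, with $\nu$ in this ball, and let $z^0=z(x^0,y,\nu)$.

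Let $\psi(z)\in\mathbb R^J$ list the monomials of degree at most $m$. It never vanishes, since one monomial is constant. The vector $z^0$ has a density, and a nonzero polynomial vanishes only on a null set. Thus $\psi(z^0)$ lies in any fixed hyperplane through the origin with probability zero. By Lemma 5, there is an invertible $S$ such that

$$
v(z):=\frac{S\psi(z)}{\|S\psi(z)\|}\qquad\text{satisfies}\qquad \mathbb E\big[v(z^0)v(z^0)^\top\big]=I/J. \tag{5}
$$

We apply Proposition 1 twice.

- For fixed $(y,\nu)$, apply it to $\theta\mapsto S\psi(A_y(\theta)+\nu)$. This splits $\mathcal X$ into at most $N_1=(410\kappa m\Delta)^{2\kappa}$ *classes*. Within a class, the vectors $v(z(x,y,\nu))$ are at distance at most $1/5$. For measurability, take the first such partition in a fixed ordering of the partitions of $\mathcal X$. Let $\mathcal C$ be the class of $x^0$.
- Apply it to $z\mapsto S\psi(z)$. This splits $\mathbb R^K$ into at most $N_2=(410Km)^{2K}$ *cells*, on each of which $v$ varies by at most $1/5$. Let $Z$ be the cell of $z^0$.

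Given $(y,\nu)$, a class is selected with probability proportional to its size. The entropy of this selection is at most $\log N_1$, so

$$
\mathbb E\log\frac{|\mathcal X|}{|\mathcal C|}\le\log N_1. \tag{6}
$$

The next lemma shows that the cell leaves few possible answers for the whole class. Its bound on the list size has no dependence on $K$.

**Lemma 2.** *One can assign to each cell $Z$ a set $\mathcal L(Z)\subseteq\mathcal X\times\{\pm1\}^{[k]^2}$ such that*

1. *$(x,\sigma(x,y))\in\mathcal L(Z)$ for every outcome $(x^0,y,\nu)$ and every $x\in\mathcal C$;*
2. *$\mathbb E|\mathcal L(Z)|\le6\,|\mathcal X|\,(\Delta_1+1)^s$.*

*Proof.* For each $x$, define a vector $g_x(z,\mu)$, indexed by sign vectors $\tau\in\{\pm1\}^{[k]^2}$, through

$$
g_x(z,\mu)_\tau=\prod_u\big(V_{x,u}(z,\mu)+\tau_uU_{x,u}(z,\mu)\big).
$$

Its entries have degree at most $\Delta_1$. Write $e_\tau$ for the standard basis vectors of this space.

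The vector $g_x$ is a tensor product of $k^2$ vectors with two entries each. Evaluate it at $(z(x,y,\nu),\mu(x,y))$. By (4), in each factor the entry indexed by $\sigma_u(x,y)$ is at least $10k$ times larger in magnitude than the other. The entry $\sigma(x,y)$ of $g_x$ therefore carries a fraction at least $(1-(10k)^{-2})^{k^2}\ge0.99$ of the squared norm. Hence

$$
\operatorname{dist}\big(g_x,e_{\sigma(x,y)}\big)\le1/10. \tag{7}
$$

Let $\Pi_x$ project orthogonally onto the span of all vectors $S\psi(z)\otimes g_x(z,\mu)$, for $(z,\mu)\in\mathbb R^K\times\mathbb R^s$. Their entries have degree at most $m+\Delta_1$ in $z$ and at most $\Delta_1$ in $\mu$. Counting monomials with (1) and (2),

$$
\operatorname{tr}\Pi_x\le M(K,m+\Delta_1)\,M(s,\Delta_1)\le eJ(\Delta_1+1)^s .
$$

Together with (5), this gives, for every fixed $x$,

$$
\mathbb E\sum_\tau\big\|\Pi_x\big(v(z^0)\otimes e_\tau\big)\big\|^2=\frac{\operatorname{tr}\Pi_x}{J}\le e(\Delta_1+1)^s. \tag{8}
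$$

Define

$$
\mathcal L(Z)=\Big\{(x,\tau):\ \|\Pi_x(v(z)\otimes e_\tau)\|^2\ge\tfrac12\ \text{ for all }z\in Z\Big\}.
$$

Since $z^0\in Z$, summing (8) over $x$ proves the second claim.

For the first claim, let $x\in\mathcal C$ and $z'=z(x,y,\nu)$. The vector $v(z')\otimes g_x(z',\mu(x,y))$ lies in the range of $\Pi_x$. For every $z\in Z$, the triangle inequality through $v(z^0)$ gives $\operatorname{dist}(v(z),v(z'))\le2/5$. Tensoring with a common vector preserves distance, so (3) and (7) yield

$$
\big\|\Pi_x\big(v(z)\otimes e_{\sigma(x,y)}\big)\big\|^2\ge1-\tfrac1{10}-\tfrac25=\tfrac12. \qquad ∎
$$

**Lemma 3.** *Let $\beta=\max\{\kappa,\ s/k,\ K/k^2\}\cdot\log(2k\kappa K\Delta)$. Then the correlation of $\sigma$ satisfies $\rho\le C(\beta/k)^{1/3}$.*

*Proof.* We may assume $\beta\le k$. The definitions give

$$
\log N_1\le C\beta,\qquad s\log(\Delta_1+1)\le Ck\beta,\qquad\log N_2\le Ck^2\beta. \tag{9}
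$$

Given $(x^0,y,\nu)$, draw $x^1,\dots,x^T$ independently and uniformly from $\mathcal C$, with $T$ chosen below. Each pair $(x^i,y)$ is then uniformly distributed. Put $\sigma^i=\sigma(x^i,y)$ and $W=(x^i,\sigma^i)_{i=1}^T$.

**The answers carry little information about the table.** Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. By Lemma 2, $W\in\mathcal L(Z)^T$. Given $(x^0,y,\nu)$, which determines $Z$, the variable $W$ is uniform on $|\mathcal C|^T$ values. Therefore

$$
\begin{aligned}
\mathsf I(y;W)&\le \mathsf H(Z)+\mathsf H(W\mid Z)-\mathsf H(W\mid x^0,y,\nu)\\
&\le\log N_2+T\,\mathbb E\log\frac{|\mathcal L(Z)|}{|\mathcal C|}\\
&\le\log N_2+T\log\big(6N_1(\Delta_1+1)^s\big)\\
&\le C\beta\,(k^2+Tk).
\end{aligned} \tag{10}
$$

The third line uses Jensen's inequality, Lemma 2 and (6). The last uses (9).

**The sampled pointers rarely repeat.** Let $R_i$ count the indices $a$ with $x^i_a\in\{x^1_a,\dots,x^{i-1}_a\}$. Condition on everything drawn before $x^i$.

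If $x^i$ were uniform on $\mathcal X$, these $k$ events would be independent, each with probability at most $T/k$. The mean of $e^{R_i}$ would then be at most $e^{2T}$. Under the uniform distribution on $\mathcal C$, it is at most $e^{2T}|\mathcal X|/|\mathcal C|$. Jensen's inequality and (6) give

$$
\mathbb ER_i\le2T+\log N_1. \tag{11}
$$

**The answers predict many table entries.** Define $\pi\in\{-1,0,1\}^{[k]^3}$ from $W$ as follows. Set $\pi(a,j,b)=\sigma^i_{(a,b)}$ for the least $i\ge1$ with $x^i_a=j$, and set it to $0$ if there is no such $i$.

The $i$th sample contributes all but $kR_i$ of its $k^2$ answers to $\pi$. By (11),

$$
\mathbb E\langle\pi,y\rangle\ge Tk^2\rho-Tk\,(2T+\log N_1). \tag{12}
$$

On the other hand, the entries $y_\omega$ of the table are independent uniform signs. Pinsker's inequality and independence give

$$
\mathbb E\,\big\|\mathbb E[y\mid W]\big\|^2\le2\sum_\omega \mathsf I(y_\omega;W)\le2\,\mathsf I(y;W).
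$$

Since $\|\pi\|^2\le Tk^2$, the Cauchy–Schwarz inequality yields $\mathbb E\langle\pi,y\rangle\le\sqrt{2Tk^2\,\mathsf I(y;W)}$. Combining this with (9), (10) and (12),

$$
\rho\le C\Big(\frac Tk+\frac\beta k+\sqrt{\frac\beta T+\frac\beta k}\Big).
$$

Take $T=\lceil k^{2/3}\beta^{1/3}\rceil$. ∎

*Proof of Theorem 1.* The claim is trivial for $\ell>k$, so assume $\ell\le k$. Since $B\le3Lw^2$, the relay of Lemma 1 has

$$
\beta\le C\,rB\cdot L(\ell+r)\big(L+\log(kwp)\big)\le C\,BL^2\ell\,\log^2k\,\log(kwp).
$$

Lemma 3 gives $2\varepsilon\le C(\beta/k)^{1/3}$, and the theorem follows. ∎

### A.3 Technical lemmas

We use the following theorem of Newman (1964). For every integer $g\ge5$, there is an even rational function of degree at most $g+1$, with no pole in $[-1,1]$, that is within $3e^{-\sqrt g}$ of $|t|$ on $[-1,1]$.

**Lemma 4.** *For integers $P,D\ge1$ there are rational functions of degree $O(P^2D^2)$, one for each type of unary gate, with the following property. Substitute them into any circuit of depth at most $D$ and fan-in at most $2^P$. On any input whose original evaluation is $P$-bounded, no pole is met and every value changes by at most $2^{-P-1}$.*

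*Proof.* Put $\eta_0=2^{-(2P+3)D-P-1}$. The gate $1/t$ is already rational.

Rescaling Newman's function approximates $|t|$ within $\eta_0$ on $[-2^{P+1},2^{P+1}]$, with degree $O(P^2D^2)$. Being even, it is a rational function of $t^2$. It therefore also yields an approximation of $\sqrt t$ within $\eta_0$ on $[0,2^{P+1}]$.

For $e^{-t}$, follow Cody et al. (1969) and use $1/E_g(t)$, where $E_g(t)=\sum_{i\le g}t^i/i!$ and $g\ge10$. On $[-1,g/10]$, Taylor's theorem gives $|E_g(t)-e^t|\le3^{-g}$, so the reciprocals differ by $O(3^{-g})$. Beyond $g/10$, both reciprocals are positive, decreasing and at most $2e^{-g/10}$. Thus $g=O(PD)$ gives error at most $\eta_0$ on $[-1,\infty)$.

Suppose the inputs of a gate are within $\eta\le2^{-P-1}$ of their original values. They then lie in the ranges above, and the inputs of $1/t$ and $\sqrt t$ are at least $2^{-P-1}$. The exact gate changes by at most $2^{2P+2}\eta$, and the substitution adds at most $\eta_0$. By induction, the error at depth $j\le D$ is at most $2^{(2P+3)j}\eta_0\le2^{-P-1}$. ∎

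The next lemma is the continuous form of the results of Tyler (1987) and Forster (2002). We include the standard proof.

**Lemma 5.** *Let $\xi$ be a nonzero random vector in $\mathbb R^J$ that lies in each hyperplane through the origin with probability zero. Then there is an invertible $S$ for which $v=S\xi/\|S\xi\|$ satisfies $\mathbb E[vv^\top]=I/J$.*

*Proof.* Normalize so that $\|\xi\|=1$. There is $\eta\in(0,1]$ with $\Pr[|\langle\xi,\zeta\rangle|<\eta]\le1/(2J)$ for all unit vectors $\zeta$. Otherwise, a convergent sequence of counterexamples with $\eta\to0$ would give a hyperplane of positive probability.

Consider $G(\Sigma)=\mathbb E\log(\xi^\top\Sigma\xi)$ on positive definite matrices of determinant $1$. Let $\lambda\ge1$ be the largest eigenvalue of $\Sigma$. Then $\xi^\top\Sigma\xi\ge\lambda^{-(J-1)}$ always, and $\xi^\top\Sigma\xi\ge\lambda\eta^2$ with probability at least $1-1/(2J)$. Hence

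$$
G(\Sigma)\ge\tfrac12\log\lambda+2\log\eta .
$$

The sublevel sets of $G$ are thus compact, and a minimizer $\Sigma$ exists.

Let $S=\Sigma^{1/2}$. For symmetric $X$ of trace zero, differentiating $G(Se^{tX}S)$ at $t=0$ gives $\mathbb E[v^\top Xv]=0$. So $\mathbb E[vv^\top]$ is a multiple of the identity, and its trace is $1$. ∎

## B Upper bounds on the network size

*Proof of Theorem 2.* All layers have one head. The embedding at position $j$ includes $1$, $j$, $j^2$, and the table entry at that position, taken as $0$ outside the table. The feed-forward blocks keep the embedding coordinates available to later layers. Put $\lambda=6\log n$. We use two operations.

*Summation.* A head with zero attention query averages its values. After multiplication by $n$, the last position holds the exact sum of any chosen embedding coordinates. It can thus obtain $a$, $b$, or any other linear function of the prompt's bits, using one coordinate per function.

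*Table lookup.* The required entry is at position $j^*=1+ak^2+x_ak+b$. Suppose the last position holds $\tilde j$ with $|\tilde j-j^*|\le1/4$. Use the logits

$$
\lambda(2\tilde jj-j^2)=\lambda\tilde j^{\,2}-\lambda(j-\tilde j)^2,
$$

with the table entries as values. Position $j^*$ leads every other position by at least $\lambda/2$. The others therefore have total weight at most $ne^{-\lambda/2}\le1/4$. The output has the correct sign and magnitude at least $1/2$.

**Three layers.** Give position $j$ the label $g_j=i$ if it holds a bit of $x_i$, and $g_j=-1$ otherwise. Include $g_j$ and $g_j^2$ in its embedding. Also include its bit times that bit's place value if it is a pointer position, and $0$ otherwise.

Layer 1 obtains $a$ and $b$ by summation. Layer 2 uses the logits $\lambda(2ag_j-g_j^2)$, with the weighted bits as values. The $r$ positions of $x_a$ tie, and all others trail by at least $\lambda$. The head returns $x_a/r$ up to an error of $kne^{-\lambda}$. An affine map then gives $j^*$ up to an error of $rk^2ne^{-\lambda}\le1/4$. Layer 3 performs the table lookup.

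All dimensions are constant, and all weights are polynomial in $n$.

**Two layers.** Divide the pointers into $\lceil k/t\rceil$ groups of at most $t$. Read each group as an integer in base $k$. These integers are linear in the prompt's bits, so layer 1 obtains all of them, together with $a$ and $b$, in width $O(k/t)$.

For an integer $0\le N<k^{i+1}$, the digit in place $i$ equals

$$
\sum_{h=1}^{k-1}\big(\mathrm{ReLU}(N-hk^i+1)-\mathrm{ReLU}(N-hk^i)\big).
$$

The feed-forward block extracts this digit and removes its contribution, in all groups at once, for $i=t-1,\dots,0$. It carries other coordinates along through the identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. It then computes

$$
x_a=\sum_{i\in[k]}\mathrm{ReLU}\big(x_i-k\,|a-i|\big),
$$

and from it $j^*$. This uses $O(t)$ maps of dimension $O(k^2)$, with weights at most $k^{O(t)}$. Layer 2 performs the table lookup. ∎

## C Proof of Proposition 1 on the number of distinguishable directions

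Suppose $\theta_1,\dots,\theta_N$, with $N\ge2$, have images at pairwise distance greater than $1/10$. Put $v_i=\Phi(\theta_i)/\|\Phi(\theta_i)\|$, so that $\langle v_i,v_j\rangle^2<0.99$ for $i\ne j$.

Let $t=\lceil100\log N\rceil$. The matrix $(\langle v_i,v_j\rangle^{2t})_{i,j}$ has unit diagonal and off-diagonal entries in $[0,1/N]$. It is strictly diagonally dominant, so it has rank $N$.

Up to scaling of rows and columns, it is a matrix of values of $\langle\Phi(\theta),\Phi(\theta')\rangle^{2t}$. This function has degree at most $2tD$ in $\theta$. By (1),

$$
\log N\le\kappa\log(2tD+1)\le\kappa\log(205\,D\log N).
$$

Using $\log\log N\le\frac{\log N}{2\kappa}+\log(2\kappa)$, we obtain $\log N\le2\kappa\log(410\kappa D)$.

A maximal family of such points therefore has at most $(410\kappa D)^{2\kappa}$ members. Assign each $\theta$ to the first member whose image is within $1/10$ of $\Phi(\theta)$. The resulting sets are Borel, and the triangle inequality bounds the distance within each by $1/5$. ∎
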